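\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Convex Vector Optimization is\\ Convex Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector linear programming, multi-objective linear programming and polyhedral projection are equivalent~\cite{LW16}. Kov\'a\v{c}ov\'a and Rudloff~\cite{KR22} extended part of this result to the convex case, but their passage from a vector problem to a multi-objective problem loses both the minimizers and boundedness. We show that neither has to be lost. For every closed ordering cone in $\R^m$, polyhedral or not, every convex vector optimization problem has the same minimizers, weak minimizers and proper minimizers as a bounded multi-objective convex problem with $m$ objectives and auxiliary variables. If bounds on the objective values are known, three explicit constraints suffice. Approximate solutions then carry over with a multiplier $m+1$ that does not depend on the cone.

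We also determine, for every cone and $m \geq 3$, the least number of objectives of a convex reformulation that treats all problems alike. Three objectives are necessary and sufficient to preserve the minimizers, however large $m$ is. Preserving weak or proper minimizers takes exactly $m$. Preserving tolerances as well, without bounds on the values, takes exactly $m+1$ unless the cone is simplicial. Preserving boundedness on top of that takes one objective per facet, and is impossible for a non-polyhedral cone.
\end{abstract}

\section{Introduction}
Preferences that are not componentwise are modelled by an ordering cone. Covariance matrices, for instance, are compared in the L\"owner order, and portfolios under transaction costs are compared by a solvency cone. Theory and software, however, are most developed for the natural cone, and solvers for convex problems such as~\cite{LRU14, WURKH23} need at least a polyhedral one. One would therefore like to know whether every convex vector optimization problem
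\begin{align}
\label{CVOP}
\tag{CVOP}
\min \Gamma (x) \text{ with respect to } \leq_C \text{ subject to } x \in \X
\end{align}
with an ordering cone $C \subseteq \R^m$ can be rewritten as a multi-objective convex problem, and how many objectives this takes.

In the polyhedral case two answers are known. The classical one introduces an objective for each facet of $C$, see~\cite{SNT85} and, for a recent use,~\cite{WS26}. The second is due to L\"ohne and Wei{\ss}ing~\cite{LW16}, who pass through a polyhedral projection and arrive at $m+1$ objectives. Every feasible point of their problem is a minimizer, so the non-minimal points of the original problem have to be removed afterwards. The first answer has no direct analogue for a non-polyhedral cone. Approximating the cone does not give an equivalence either, as the minimizers of a Euclidean ball already determine $C$.

The second answer was examined for convex problems by Kov\'a\v{c}ov\'a and Rudloff~\cite{KR22}, the work closest to ours. They showed that a convex projection is solved by a multi-objective problem up to a sharp multiplier of the tolerance, see also~\cite{SZC18, LZS21}. For~\eqref{CVOP} they met two obstacles. The associated problem is never bounded, and its solutions give only infimizers of~\eqref{CVOP}, which need not contain any minimizer. They concluded that the polyhedral equivalence generalizes only in part.

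We obtain an equivalence by changing the associated problem. Suppose that $a < h(\Gamma(x)) < b$ on $\X$, where $h$ denotes the sum of the coordinates in a suitable basis. Consider the problem with $m$ objectives
\begin{align}
\label{MOCP}
\begin{split}
&\min z \text{ with respect to } \leq_{\R^m_+} \text{ subject to } x \in \X,\; r, z \in \R^m,\\
&\Gamma(x) \leq_C r \leq z, \qquad h(r) = b, \qquad h(\Gamma(x)) + b - a \leq h(z).
\end{split}
\end{align}
The first two constraints describe a slice of the upper image, which is a convex projection in dimension $m-1$. They would make every $x$ a minimizer, as in~\cite{KR22}. The last constraint restores the order exactly. We prove that~\eqref{MOCP} has the same minimizers, weak minimizers and proper minimizers as~\eqref{CVOP}, that it is bounded if~\eqref{CVOP} is, and that its finite $\epsilon$-solutions give finite $(m+1)\epsilon$-solutions of~\eqref{CVOP}. For a vector linear program it is a linear program, with no additional objective and nothing to remove afterwards.

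We then ask what can be achieved by any convex reformulation that uses the problem only through its objective values. The main result, Theorem~\ref{thm_main}, gives the least number of objectives for five sets of requirements. In particular, the three kinds of minimizers can be preserved with $m$ objectives without any bound on the values. Throughout, the ordering cone is assumed to be closed, which~\cite{KR22} does not require.

Section~\ref{sec_prelim} fixes the notation and the solution concepts. Section~\ref{sec_red} defines reductions and states the main result. The constructions are given in Section~\ref{sec_upper} and the matching lower bounds in Section~\ref{sec_lower}. Section~\ref{sec_CP} returns to convex projection and provides a bounded projection whose extreme points yield minimizers.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Notation}
We fix $m \geq 3$, a closed, pointed, solid convex cone $C \subseteq \R^m$ and a direction $c \in \interior C$. The cone is \textit{simplicial} if it is the image of $\R^m_+$ under a linear bijection, which would be automatic for $m \leq 2$. We write $y \leq_C y'$ if $y' - y \in C$. The dual cone is $C^+$, and
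$$\mathcal{W} = \{ w \in C^+ \mid w \cdot c = 1\}$$
is a compact base of it. Inequalities between vectors without a subscript, including strict ones, are meant in every component. The Euclidean norm is $|\cdot|$. In any dimension, $e^{(i)}$ are the unit vectors, $\one$ is the vector of ones, $\Delta$ is the unit simplex and $h(y) = \one \cdot y$.

We choose coordinates as in the usual proof of Auerbach's lemma. Let $w^{(1)}, \dots, w^{(m)} \in \mathcal{W}$ maximize the absolute value of the determinant, and take $w^{(i)} \cdot y$ as the coordinates of $y$. By Cramer's rule, every element of $\mathcal{W}$ has coefficients in $[-1,1]$ with respect to this basis. We may therefore assume
\begin{align}
\label{eq_coord}
c = \one, \qquad C \subseteq \R^m_+, \qquad |w_i| \leq h(w) \text{ for all } w \in C^+ \text{ and all } i.
\end{align}
Then $\one \in \interior C^+$, and $C_1 = C \cap \Delta$ is a compact base of $C$ containing $\one/m$.

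A \textit{weight} is a linear map $W: \R^m \to \R^\ell$ for some $\ell \geq 1$, where $\R^\ell$ carries the lexicographic order $\preceq$. It is \textit{scalar} if $\ell = 1$, and is then identified with a vector. It is \textit{nonnegative}, respectively \textit{positive}, on a cone if $Wv \succeq 0$, respectively $Wv \succ 0$, for all $v \neq 0$ in the cone. A weight attains its lexicographic minimum on every nonempty compact set, so we can define
$$\rho_C(W) = \min_{v \in C_1} Wv, \qquad \rho_+(W) = \min_{v \in \Delta} Wv.$$
The signs of these vectors decide whether $W$ is nonnegative or positive on $C$ and on $\R^m_+$. For $\alpha \in \R^\ell$ we write $\alpha h$ for the weight $y \mapsto h(y) \alpha$. Since $h = 1$ on both bases,
\begin{align}
\label{eq_shift}
\rho_C(W + \alpha h) = \rho_C(W) + \alpha, \qquad \rho_+(W + \alpha h) = \rho_+(W) + \alpha.
\end{align}

\subsection{Convex Vector Optimization Problem}
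In~\eqref{CVOP} the set $\X \subseteq \R^n$ is nonempty and convex, and $\Gamma: \X \to \R^m$ is $C$-convex. No closedness or continuity is assumed. The \textbf{upper image} is $\mathcal{G} = \cl(\Gamma[\X] + C)$. The problem is \textbf{bounded} if $\mathcal{G} \subseteq \{q\} + C$ for some $q$.

A point $x \in \X$ is a \textbf{minimizer} if $\Gamma[\X]$ does not meet $\{\Gamma(x)\} - C \setminus \{0\}$, and a \textbf{weak minimizer} if it does not meet $\{\Gamma(x)\} - \interior C$. It is a \textbf{proper minimizer} if it minimizes $w \cdot \Gamma$ for some $w \in \interior C^+$.

For a nonempty set $\bar{X} \subseteq \X$ let
$$\err(\bar{X}) = \inf \{ \epsilon \geq 0 \mid \mathcal{G} \subseteq \cl \conv (\Gamma[\bar{X}] + C) - \epsilon \{c\} \} \in [0, \infty].$$
The set $\bar{X}$ is an \textbf{infimizer} if $\err(\bar{X}) = 0$, and a \textbf{finite $\epsilon$-infimizer} if it is finite and $\err(\bar{X}) \leq \epsilon$. If it also consists of (weak) minimizers, it is a \textbf{(weak) solution}, respectively a \textbf{finite (weak) $\epsilon$-solution}. These are the concepts of~\cite{LRU14, KR22}, because $\conv \Gamma[\bar{X}] + C$ is closed for finite $\bar{X}$. For multi-objective problems we use the direction $\one$. Normalizing it as in~\cite{KR22} amounts to rescaling the objectives.

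By separation,
\begin{align}
\label{eq_err}
\err(\bar{X}) = \sup_{w \in \mathcal{W}} \Big( \inf_{x \in \bar{X}} w \cdot \Gamma(x) - \inf_{x \in \X} w \cdot \Gamma(x) \Big),
\end{align}
where the difference is read as $0$ if the first infimum is $-\infty$.

Scalar weights describe weak and proper minimizers, but not minimizers. For those we use lexicographic separation, a known tool (see e.g.~\cite{ML88}) whose short proof we include.

\begin{lemma}
\label{lemma_scal}
A point $x \in \X$ is a weak minimizer if and only if it minimizes $w \cdot \Gamma$ for some $w \in C^+ \setminus \{0\}$. It is a minimizer if and only if it minimizes $W \Gamma$ for some weight $W$ that is positive on $C$.
\end{lemma}
\begin{proof}
Both conditions are clearly sufficient. The set $M = \Gamma[\X] + C - \{\Gamma(x)\}$ is convex and contains $0$. For a weak minimizer, separate $M$ from $-\interior C$.

For a minimizer, pointedness gives $M \cap (-C) = \{0\}$. We show by induction on the dimension that, for any convex set $M$ and pointed convex cone $C$ with this property, some weight is nonnegative on $M$ and positive on $C$. If $C = \{0\}$, take $W = 0$. Otherwise, separating the disjoint convex sets $M$ and $-C \setminus \{0\}$ gives a functional $w \neq 0$ that is nonnegative on $M$ and on $C$. Apply the induction hypothesis to their intersections with the kernel of $w$, extend the resulting weight linearly, and put $w$ in front of it as the first row.
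\end{proof}

\section{Reductions}
\label{sec_red}
\subsection{Definitions}
If a reformulation could depend on the problem in an arbitrary way, it could solve the problem first. We therefore fix the reformulation in advance and let it see only the objective value. An a priori bound on the values is described by a nonempty open convex set $U \subseteq \R^m$, where $U = \R^m$ means that none is known.

\begin{definition}
\label{def_red}
A \textbf{reduction on $U$ with $N$ objectives} is a convex set $R \subseteq \R^m \times \R^N$ with $R + (-C) \times \R^N_+ = R$ whose sections $R(y) = \{z \mid (y,z) \in R\}$ are nonempty for $y \in U$. To a problem~\eqref{CVOP} with $\Gamma[\X] \subseteq U$ it assigns the \textbf{reduced problem}
\begin{align}
\label{RED}
\min z \text{ with respect to } \leq_{\R^N_+} \text{ subject to } x \in \X,\; (\Gamma(x), z) \in R.
\end{align}
\end{definition}

The monotonicity of $R$ in $y$ makes~\eqref{RED} convex. The definition allows any number of auxiliary variables, convex constraints and convex objectives, provided they involve $x$ only through an upper bound $y \geq_C \Gamma(x)$. The constructions of~\cite{LW16, KR22} are of this form.

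We call $x$ a (weak, proper) minimizer of the reduced problem if $(x,z)$ is one for some $z$. For $\bar{X} \subseteq \X$, let $\err_R(\bar{X})$ be the error in~\eqref{RED} of the set of all feasible pairs $(x,z)$ with $x \in \bar{X}$. For $\lambda \in \R^N_+$ put
$$F_\lambda(y) = \inf \{ \lambda \cdot z \mid z \in R(y) \}.$$
This function is convex and $\leq_C$-nondecreasing in $y$. For $y \in U$ it is concave and positively homogeneous in $\lambda$. Formula~\eqref{eq_err} becomes
\begin{align}
\label{eq_errR}
\err_R(\bar{X}) = \sup_{\lambda \in \Delta} \Big( \inf_{x \in \bar{X}} F_\lambda(\Gamma(x)) - \inf_{x \in \X} F_\lambda(\Gamma(x)) \Big).
\end{align}

\begin{definition}
The following properties refer to all problems with $\Gamma[\X] \subseteq U$. A reduction \textbf{preserves (weak, proper) minimizers} if~\eqref{CVOP} and~\eqref{RED} have the same ones. It \textbf{preserves boundedness} if~\eqref{RED} is bounded whenever~\eqref{CVOP} is. It is \textbf{faithful} if it preserves all three kinds of minimizers and, for some constant $\kappa \geq 1$ and all $\bar{X}$,
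$$\kappa^{-1} \err_R(\bar{X}) \leq \err(\bar{X}) \leq \kappa \err_R(\bar{X}).$$
\end{definition}

Under a faithful reduction, the $x$-components of a (weak) solution of~\eqref{RED} form a (weak) solution of~\eqref{CVOP}. Those of a finite (weak) $\epsilon$-solution form a finite (weak) $\kappa\epsilon$-solution. In the opposite direction, an exact or approximate infimizer $\bar{X}$ lifts to the set of feasible pairs above it, with error at most $\kappa \err(\bar{X})$.

\subsection{The Number of Objectives}

\begin{theorem}
\label{thm_main}
For every closed, pointed, solid convex cone $C \subseteq \R^m$, $m \geq 3$, the least number of objectives of a reduction with the listed properties is as follows.
\begin{center}
\normalfont\small
\begin{tabular}{c c p{6.1cm} p{3.9cm}}
\hline \hline
 & $U$ & properties & least number \\ \hline
1 & $\R^m$ & preserves minimizers & $3$ \\
2 & $\R^m$ & preserves all three kinds of minimizers & $m$ \\
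3 & bounded & faithful, preserves boundedness & $m$ \\
4 & $\R^m$ & faithful & $m+1$ ($m$ if simplicial) \\
5 & $\R^m$ & faithful, preserves boundedness & number of facets of $C$ \\ \hline \hline
\end{tabular}
\end{center}
If $C$ is not polyhedral, no reduction as in row~5 exists.
\end{theorem}

The upper bounds in rows 1 to 4 are Theorems~\ref{thm_three}, \ref{thm_global}, \ref{thm_slab} and~\ref{thm_plus}, in this order. The upper bound in row~5, and in row~4 for a simplicial cone, is the classical reduction $z_i \geq w^{(i)} \cdot y$, where $w^{(i)}$ runs through the vertices of $\mathcal{W}$. It is an order embedding with $F_\lambda(y) = \sum_i \lambda_i w^{(i)} \cdot y$, and hence has all the listed properties with $\kappa = 1$. The lower bounds are Theorem~\ref{thm_low} for rows 1 to 3, Theorem~\ref{thm_rigid} for row~4 and Theorem~\ref{thm_facets} for row~5.

\section{Associated Multi-Objective Convex Problems}
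\label{sec_upper}
\subsection{Problems with Bounded Values}
Problem~\eqref{MOCP} is the reduced problem of
\begin{align}
\label{eq_Rslab}
R = \{ (y,z) \mid \exists r: \; y \leq_C r \leq z,\; h(r) = b,\; h(y) + b - a \leq h(z) \}.
\end{align}
Every bounded set lies in a slab $\{y \mid a < h(y) < b\}$, so the next theorem covers row~3.

\begin{theorem}
\label{thm_slab}
The set~\eqref{eq_Rslab} is a faithful reduction on $U = \{y \mid a < h(y) < b\}$ with $m$ objectives. It preserves boundedness, it is polyhedral if $C$ is, and
$$\err_R(\bar{X}) \leq \err(\bar{X}) \leq (m+1) \err_R(\bar{X}).$$
\end{theorem}
\begin{proof}
Convexity, monotonicity and polyhedrality are clear from~\eqref{eq_Rslab}. For $y \in U$, the constraints say that $r - y \in (b - h(y)) C_1$ and that $z - r$ is nonnegative with sum at least $h(y) - a$. Thus
\begin{align}
\label{eq_section}
R(y) = \{y\} + (b - h(y))\, C_1 + (h(y) - a)\, \Delta + \R^m_+.
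\end{align}

For a weight $W$ put $\delta(W) = \rho_C(W) - \rho_+(W)$ and define the shear
$$\sigma(W) = W + \delta(W) h.$$
By~\eqref{eq_shift}, adding a weight of the form $\alpha h$ does not change $\delta$. So $\sigma$ is a positively homogeneous bijection of the weights with values in $\R^\ell$, with inverse $\Lambda \mapsto \Lambda - \delta(\Lambda) h$. Moreover,
$$\rho_+(\sigma(W)) = \rho_C(W).$$
Hence $W$ is nonzero, nonnegative on $C$ or positive on $C$ exactly if $\sigma(W)$ is nonzero, nonnegative on $\R^m_+$ or positive on $\R^m_+$, respectively.

Let $W$ be nonnegative on $C$ and $\Lambda = \sigma(W)$. By~\eqref{eq_section}, for all $y \in U$,
\begin{align}
\label{eq_key}
\begin{split}
\min_{z \in R(y)} \Lambda z &= \Lambda y + (b - h(y)) \rho_C(\Lambda) + (h(y) - a) \rho_+(\Lambda) \\
&= W y + b \rho_C(\Lambda) - a \rho_+(\Lambda).
\end{split}
\end{align}
The last two terms do not depend on $y$. So $x$ minimizes $W\Gamma$ if and only if some pair $(x,z)$ minimizes $\Lambda z$ in the reduced problem. Lemma~\ref{lemma_scal}, applied to both problems, shows that minimizers and weak minimizers are preserved. Positive scalar weights give the same for proper minimizers. If~\eqref{CVOP} is bounded, then $w \cdot \Gamma$ is bounded below for each $w \in C^+$, and~\eqref{eq_key} with $\Lambda = e^{(i)}$ bounds $z_i$ below.

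It remains to compare the errors. Let $w \in \mathcal{W}$ and $\alpha = \rho_C(w) \geq 0$. From $C_1 \subseteq \Delta$ we get $\delta(w) \geq 0$. Since $w - \alpha \one \in C^+$, condition~\eqref{eq_coord} gives
$$\delta(w) = - \min_i (w_i - \alpha) \leq h(w - \alpha \one) \leq 1.$$
So $h(\sigma(w)) = 1 + m \delta(w)$ lies in $[1, m+1]$. The map $w \mapsto \lambda = \sigma(w) / h(\sigma(w))$ is a bijection from $\mathcal{W}$ onto $\Delta$. By~\eqref{eq_key}, the term of~\eqref{eq_errR} at $\lambda$ equals the term of~\eqref{eq_err} at $w$ divided by $h(\sigma(w))$.
\end{proof}

If $\X$ is compact and $\Gamma$ is continuous, one can add the constraint $h(z) \leq 2b - a$ to~\eqref{MOCP}. By~\eqref{eq_section} this changes neither the upper image nor the three sets of minimizers $x$, and it makes the feasible set compact.

\subsection{One Additional Objective}
Without bounds on the values, one more objective gives a faithful reduction. We turn the reference point of the classical efficiency test~\cite{WL77, B78} into a vector of objectives. Let $T$ be an invertible matrix with columns in $\interior C$ and $T\one = \one$. One can take $T = \tau I + (1-\tau) \one \one^{\mathsf{T}}/m$ for small $\tau > 0$. Consider
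\begin{align}
\label{MOCP_plus}
\min \begin{pmatrix} r \\ h(\Gamma(x))/m \end{pmatrix} \text{ with respect to } \leq_{\R^{m+1}_+} \text{ subject to } x \in \X,\; \Gamma(x) \leq_C Tr.
\end{align}
The corresponding reduction has the sections $R(y) = \{Jy\} + K$, where $Jy = (T^{-1}y, h(y)/m)$ and $K = T^{-1}[C] \times \R_+$. The cone $K$ contains $J[C]$ and $\R^{m+1}_+$, as Definition~\ref{def_red} requires.

\begin{theorem}
\label{thm_plus}
This reduction is faithful on $\R^m$ with $\err_R = \err$. It is polyhedral if $C$ is.
\end{theorem}
\begin{proof}
We have $F_\lambda(y) = (J^{\mathsf{T}} \lambda) \cdot y$, attained at $Jy$, if $\lambda \in K^+$, and $F_\lambda \equiv -\infty$ otherwise. The elements of $K^+$ are $\lambda = (T^{\mathsf{T}} w, \nu)$ with $w \in C^+$ and $\nu \geq 0$, and $J^{\mathsf{T}} \lambda = w + \nu \one/m$. Here $\lambda > 0$ if and only if $w \neq 0$ and $\nu > 0$. Since $J\one = \one$, the map $J^{\mathsf{T}}$ takes $K^+ \cap \Delta$ onto $\mathcal{W}$. It takes the strictly positive elements of $K^+$ onto $\interior C^+$. This proves the claims on errors and on weak and proper minimizers.

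If $x$ is not a minimizer, a dominating point admits the same $r$ and lowers the last objective. Conversely, let $x$ be a minimizer, and let $(x', z')$ be feasible with $z' = (r', s') \leq J\Gamma(x)$. Then $\Gamma(x') \leq_C Tr' \leq_C \Gamma(x)$, so all three vectors coincide, and $z' = J\Gamma(x)$. Thus $(x, J\Gamma(x))$ is a minimizer.
\end{proof}

If $\mathcal{G} \subseteq \{q\} + C$, the upper image of~\eqref{MOCP_plus} lies in $\{Jq\} + K$ and is invariant under adding $K$. The problem is then self-bounded in the sense of~\cite{U18}, with a recession cone $K$ that is known in advance. Approximate solutions of such a problem are defined with $K$ in place of the ordering cone in the covering condition. With that definition, $\bar{X}$ is a finite $\epsilon$-solution of~\eqref{CVOP} if and only if $\{(x, J\Gamma(x)) \mid x \in \bar{X}\}$ is one of the reduced problem.

\subsection{No Additional Objective}
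We now remove the bounds from Theorem~\ref{thm_slab} while keeping $m$ objectives. This theorem and the next are structural results and make no claim about tolerances.

\begin{theorem}
\label{thm_global}
There is a reduction on $\R^m$ with $m$ objectives that preserves minimizers, weak minimizers and proper minimizers, and all of whose reduced problems are bounded.
\end{theorem}

The slice of $\{y\} + C$ at height $b$ is empty when $h(y) > b$. The following lemma replaces it by one convex set whose boundary contains pieces of the slices at arbitrarily large heights. Let $H = \{r \in \R^m \mid h(r) = 0\}$.

\begin{lemma}
\label{lemma_Psi}
There are nonempty sets $\Psi(y) \subseteq H$, $y \in \R^m$, with a convex graph and the following properties.
\begin{enumerate}
\item If $y - y' \in C$, then $\Psi(y) \subseteq \Psi(y')$. If $y - y' \in \interior C$, then $\Psi(y)$ lies in the interior of $\Psi(y')$ relative to $H$.
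\item For every $y$ and every weight $W: \R^m \to \R^\ell$ with $\rho_C(W) = 0$ there are $r \in \Psi(y)$ and a linear map $\Theta: H \to \R^\ell$ such that
\begin{align}
\label{eq_Theta}
\Theta(r' - r) \succeq W(y' - y) \quad \text{for all } y' \in \R^m,\; r' \in \Psi(y').
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $H$ with $\R^{m-2} \times \R$ and write $r = (q,s)$. Let $A_1, A_2, \dots$ be a sequence of signed permutations of these $m-1$ coordinates in which each one occurs infinitely often. By~\eqref{eq_shift}, a linear functional on $H$ has exactly one extension $w$ to $\R^m$ with $\rho_C(w) = 0$, and the extension depends continuously on the functional. For $\xi \in \R^{m-2}$ define $w_k(\xi) \in C^+ \setminus \{0\}$ by
$$\rho_C(w_k(\xi)) = 0, \qquad w_k(\xi) \cdot A_k (q,s) = \xi \cdot q + s \quad \text{for all } (q,s).$$
With $c_k = k\one/m$, put
$$f_k(y,q) = \max_{\|\xi\|_\infty \leq 2} \big( w_k(\xi) \cdot (y - c_k) - \xi \cdot q \big), \qquad E_k(y) = \{(q,s) \mid s \geq f_k(y,q)\}.$$
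The functions $f_k$ are convex, and $|f_k(y,q)| \leq L(k + |y| + |q|)$ with a constant $L$ independent of $k$. For $h(y) \leq k$ we have
\begin{align}
\label{eq_Ek}
E_k(y) = A_k^{-1} \big[ \{y - c_k\} + (k - h(y)) C_1 \big] + D,
\end{align}
where $D = \{(q,s) \mid s \geq 2\|q\|_1\}$. Indeed, the right-hand side is closed and convex, the dual of $D$ is generated by the vectors $(\xi,1)$ with $\|\xi\|_\infty \leq 2$, and the minimum of $\xi \cdot q + s$ over the right-hand side is $w_k(\xi) \cdot (y - c_k)$.

Let $q_k = 2^k e^{(1)}$, and let $T_k(q,s) = (q + q_k,\, s + |q + q_k|^2 - |q|^2)$, which is an affine bijection of $H$. Define $\Psi(y) = \bigcap_k T_k[E_k(y)]$. This is the epigraph of $f(y, \cdot)$, where
$$f(y,q) = \max_{k \geq 1} \big( f_k(y, q - q_k) + |q|^2 - |q - q_k|^2 \big).$$
Each term is convex in $(y,q)$, and the terms tend to $-\infty$ as $k \to \infty$. So the maximum is attained, and $f$ is finite, convex and therefore continuous. It is $\leq_C$-nondecreasing in $y$. As all maxima are attained and $w_k(\xi) \neq 0$, it increases strictly along $\interior C$. This proves the first claim.

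For the second claim, if $W$ vanishes on $H$, then $W = \alpha h$ with $\alpha = \rho_C(W) = 0$, and $\Theta = 0$ works. Otherwise, for infinitely many $k$, the first nonzero row of $WA_k: H \to \R^\ell$ is a positive multiple of some $(\xi, 1)$ with $\|\xi\|_\infty \leq 1$. This row is strictly positive on $D \setminus \{0\}$, so $WA_k$ is nonnegative on $D$. Take such a $k > h(y)$, choose $v \in C_1$ with $Wv = 0$, and put
$$\bar{r} = (\bar{q}, \bar{s}) = A_k^{-1} \big( y - c_k + (k - h(y)) v \big) \in E_k(y), \qquad r = T_k \bar{r}.$$
By~\eqref{eq_Ek}, $WA_k (r'' - \bar{r}) \succeq W(y' - y)$ whenever $h(y') \leq k$ and $r'' \in E_k(y')$. Let $\Theta$ be $WA_k$ composed with the linear part of $T_k^{-1}$. Then~\eqref{eq_Theta} holds for $h(y') \leq k$.

We check that $r \in \Psi(y)$ if $k$ is large. For $j \neq k$ and $p_j = \bar{q} + q_k - q_j$, the condition $r \in T_j[E_j(y)]$ reads
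$$\bar{s} - |\bar{q}|^2 \geq f_j(y, p_j) - |p_j|^2.$$
For fixed $y$ we have $|\bar{r}| = O(k)$, so the left-hand side is at least $-O(k^2)$. For large $k$ and all $j \neq k$ we have $|p_j| \geq 2^{\max\{j,k\} - 2}$. The right-hand side is then at most $-|p_j|^2/2 \leq -2^{2k-5}$, and the condition holds.

Finally, $(y,r)$ lies in the convex graph of $\Psi$ and $h(y) < k$. Any other point of the graph can be moved towards $(y,r)$ until $h(y') \leq k$. This multiplies both sides of~\eqref{eq_Theta} by the same positive factor, so~\eqref{eq_Theta} holds for all $y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_global}]
By Lemma~\ref{lemma_Psi}, the set
$$R = \{ (y,z) \mid \exists r \in \Psi(y): \; r \leq z,\; \exp h(y) \leq h(z) \}$$
is a reduction on $\R^m$. The elements of $R(y)$ are the sums $z = r + v$ with $r \in \Psi(y)$, $v \geq 0$ and $h(v) \geq \exp h(y)$. Let $x \in \X$ and $y = \Gamma(x)$.

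\begin{enumerate}
\item[$\Rightarrow$] Let $x$ minimize $W\Gamma$, where $W \neq 0$ and $\alpha = \rho_C(W) \succeq 0$. Apply Lemma~\ref{lemma_Psi}~(2) to $W - \alpha h$. By~\eqref{eq_shift} we can extend $\Theta$ to a weight $\Lambda$ on $\R^m$ with $\rho_+(\Lambda) = \exp(-h(y))\, \alpha$. Choose $i$ with $\Lambda e^{(i)} = \rho_+(\Lambda)$ and put $z = r + \exp(h(y))\, e^{(i)}$. For all $(y', z') \in R$,
$$\Lambda(z' - z) \succeq (W - \alpha h)(y' - y) + \big( \exp h(y' - y) - 1 \big) \alpha \succeq W(y' - y).$$
So $(x,z)$ minimizes $\Lambda z$ in the reduced problem. As $y'$ is arbitrary, the inequality also shows $\Lambda \neq 0$. The weight $\Lambda$ is nonnegative on $\R^m_+$. It is positive if $W$ is positive on $C$, and scalar if $W$ is scalar. By Lemma~\ref{lemma_scal}, every (weak, proper) minimizer of~\eqref{CVOP} is one of the reduced problem.

\item[$\Leftarrow$] Let $z = r + v \in R(y)$. If $y' \in \Gamma[\X]$ satisfies $y - y' \in C \setminus \{0\}$, then $r + \exp(h(y' - y))\, v$ lies in $R(y')$ and dominates $z$. If even $y - y' \in \interior C$, write
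$$z - \eta \one = (r + \theta v - \eta \one) + (1 - \theta) v, \qquad \theta = \eta m / h(v).$$
For small $\eta > 0$ the first summand lies in $\Psi(y')$ by Lemma~\ref{lemma_Psi}~(1), and $z - \eta\one \in R(y')$. So every (weak) minimizer of the reduced problem is one of~\eqref{CVOP}.

Now let $(x,z)$ minimize $\lambda \cdot z$ with $\lambda > 0$. Then $y$ minimizes
$$F_\lambda(y') = \inf_{r' \in \Psi(y')} \lambda \cdot r' + \exp(h(y')) \min_i \lambda_i$$
over the convex set $\Gamma[\X] + C$. The first term is convex, nondecreasing, nowhere $+\infty$ and finite at $y$, hence finite. Thus all subgradients of $F_\lambda$ lie in $\interior C^+$. By~\cite[Theorem 27.4]{R70}, $y$ minimizes one of them over $\Gamma[\X] + C$, so $x$ is a proper minimizer.
\end{enumerate}

To obtain boundedness, replace each $R(y)$ by its image under the componentwise exponential. The result is again a convex set in $\R^m \times \R^m$ and a reduction, and its objectives are positive. Minimizers and weak minimizers do not change. Neither do proper minimizers, because a point minimizes $\sum_i \lambda_i \exp z_i$ over a convex set if and only if it minimizes the linearization of this function at that point.
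\end{proof}

\subsection{Three Objectives}
If only the minimizers matter, the $m$ objectives that store the reference point in~\eqref{MOCP_plus} can be replaced by two. We use a space-filling curve, a device known from global optimization~\cite{SS00}, and lift its parameter to a parabola so that it survives taking the convex hull. Let $\gamma: [0,\infty) \to \R^m$ be continuous and surjective, and put
\begin{align*}
M &= \conv \{ (\gamma(t), t, t^2) \mid t \geq 0 \},\\
R &= \{ (y,z) \in \R^m \times \R^3 \mid \exists (r,t,s) \in M: \; y \leq_C r,\; (-t, s, h(y)) \leq z \}.
\end{align*}

\begin{theorem}
\label{thm_three}
This set is a reduction on $\R^m$ with three objectives that preserves minimizers.
\end{theorem}
\begin{proof}
The conditions of Definition~\ref{def_red} are immediate. If $x$ is not a minimizer, a dominating point admits the same $(r,t,s)$ and lowers the third objective.

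Let $x$ be a minimizer. Choose $t_0$ with $\gamma(t_0) = \Gamma(x)$ and put $z = (-t_0, t_0^2, h(\Gamma(x)))$. Suppose that $(x', z')$ is feasible, with $(r,t,s) \in M$, and that $z' \leq z$. Then $t \geq t_0 \geq 0$ and $t^2 \leq s \leq t_0^2$, so $t = t_0$ and $s = t_0^2$. A convex combination representing $(r,t,s)$ therefore has variance zero in the parameter, and $r = \gamma(t_0)$. Hence $\Gamma(x') \leq_C \Gamma(x)$, which forces $\Gamma(x') = \Gamma(x)$ and $z' = z$.
\end{proof}

If the values lie in a box, it is enough to take a curve on $[0,1]$ that fills the box. The set $M$ is then compact.

\subsection{Examples}
The first example shows how~\eqref{MOCP} tells minimizers from weak minimizers.

\begin{example}
The circular cone $C = \{y \in \R^3 \mid h(y) \geq \sqrt{2}\, |y|\}$ has the dual $\{w \mid h(w) \geq |w|\}$ and satisfies~\eqref{eq_coord}. Let $u = (1,1,0)$, which lies on its boundary. Let $\X$ be the segment from $0$ to $u$, let $\Gamma$ be the identity, and take $a = -1$, $b = 3$. The point $u$ is a weak minimizer, but only $0$ is a minimizer.

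All feasible points of~\eqref{MOCP} have $z_3 \geq 0$. For $x = u$, equality holds exactly at $z = \frac{3}{2} u + v$ with $v \geq 0$, $v_3 = 0$ and $h(v) \geq 3$. These points are weak minimizers. They are not minimizers, since $\frac{3}{2} u + \frac{1}{3} v$ is feasible for $x = 0$.
\end{example}

\begin{example}
Let $\Gamma$ take values in the symmetric $d \times d$ matrices, and let $C$ be the positive semidefinite cone. Then $\Gamma(x) \leq_C r$ is a single matrix inequality. If $\Gamma$ is affine and $\X$ is a compact spectrahedron,~\eqref{MOCP} is a bounded multi-objective semidefinite program with $d(d+1)/2$ objectives. Its minimizers are exactly the points $x$ for which $\Gamma(x)$ is minimal in the L\"owner order.
\end{example}

\section{Lower Bounds}
\label{sec_lower}
We test a reduction on problems where $\Gamma$ is the identity, and identify such a problem with its feasible set. For $y \in U$ let
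$$\X(y,w) = \{ y' \in U \mid w \cdot y' \geq w \cdot y \}.$$
The point $y$ is a weak minimizer of $\X(y,w)$ if $w \in C^+ \setminus \{0\}$. It is a minimizer, and then a proper one, if and only if $w \in \interior C^+$. The open set $U$ itself has no weak minimizer.

A triple $(y,v,\lambda)$ is called \textit{tight} for $R$ if some $(y,z) \in R$ minimizes $\lambda \cdot z' - v \cdot y'$ over $(y',z') \in R$. Tightness is not affected by scaling $(v,\lambda)$ with a positive factor.

\begin{lemma}
\label{lemma_tight}
Let $R$ be a reduction on $U$ and $y \in U$.
\begin{enumerate}
\item If $w \neq 0$ and $(y,z)$ minimizes $\lambda \cdot z$ in the reduced problem of $\X(y,w)$, then $(y, tw, \lambda)$ is tight for some $t \geq 0$, with this $z$.
\item If $R$ preserves minimizers and $(y,v,\lambda)$ is tight with $\lambda > 0$, then $v \in \interior C^+$.
\item If $R$ preserves weak minimizers, then for every $w \in C^+ \setminus \{0\}$ some triple $(y,w,\lambda)$ is tight. If $R$ preserves proper minimizers, the same holds for every $w \in \interior C^+$.
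\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The convex function $F_\lambda$ is finite at $y$ and less than $+\infty$ on $U$, so it is proper and finite on $U$. It is minimized over $\X(y,w)$ at $y$. By~\cite[Theorem 27.4]{R70} it has a subgradient $tw$ at $y$ with $t \geq 0$.
\item The pair $(y,z)$ minimizes $\lambda \cdot z$ in the reduced problem of $\X(y,v)$. So $y$ is a minimizer of $\X(y,v)$.
\item Some $(y,z)$ minimizes $\lambda \cdot z$ in the reduced problem of $\X(y,w)$, where $\lambda \geq 0$ is nonzero, respectively $\lambda > 0$. Apply the first claim. If $t = 0$, then $y$ would be a weak, respectively proper, minimizer of the reduced problem of $U$. So $t > 0$, and we divide by $t$. \qedhere
\end{enumerate}
\end{proof}

The next lemma counts dimensions by means of Minty's parametrization~\cite{M62}.

\begin{lemma}
\label{lemma_null}
Let $R \subseteq \R^m \times \R^N$ be convex and $N < m$. The pairs $(y,v)$ that extend to a tight triple form a Lebesgue null set in $\R^{2m}$.
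\end{lemma}
\begin{proof}
We may assume $R \neq \emptyset$. Let $\pi$ be the nearest point map of $\cl R$. If $(y,v,\lambda)$ is tight with the point $z$, then $p = (y + v, z - \lambda)$ satisfies $\pi(p) = (y,z)$ and $p - \pi(p) = (v, -\lambda)$. So all these pairs lie in the image of a Lipschitz map from $\R^{m+N}$ to $\R^{2m}$.
\end{proof}

\begin{theorem}
\label{thm_low}
Let $R$ be a reduction on any $U$ with $N$ objectives.
\begin{enumerate}
\item If $R$ preserves weak minimizers or proper minimizers, then $N \geq m$.
\item If $R$ preserves minimizers, then $N \geq 3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lemma_tight}~(3) and Lemma~\ref{lemma_null}, since $U \times \interior C^+$ has positive measure.

For the second claim it suffices to exclude $N = 2$, as one can add a constant objective. For $i = 1,2$ let $a_i$ be the infimum of $z_i$ over $R$, and let
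$$R_i = \{ (y, z_{3-i}) \mid (y,z) \in R,\; z_i = a_i \}.$$
This set is convex and possibly empty. Let $D_i$ be its projection onto $\R^m$. By Lemma~\ref{lemma_null} we can choose $(y,w) \in U \times \interior C^+$ that extends to no tight triple of $R$, $R_1$ or $R_2$, with $y$ on the boundary of neither $D_1$ nor $D_2$.

The reduced problem of $\X(y,w)$ has a minimizer $(y,z)$, which minimizes $\lambda \cdot z$ for some nonzero $\lambda \geq 0$. By the choice of $(y,w)$, Lemma~\ref{lemma_tight}~(1) holds with $t = 0$. By Lemma~\ref{lemma_tight}~(2), $\lambda$ is then a multiple of some $e^{(i)}$. So $z_i = a_i$ and $y \in \interior D_i$.

Now $R_i$ is a reduction on $U \cap \interior D_i$ with one objective. Since $(y,z)$ is a minimizer, $z_{3-i}$ is the least value of this objective over $\X(y,w)$. Lemma~\ref{lemma_tight}~(1) again holds with $t = 0$, so $z_{3-i}$ is its least value on all of $R_i$. Hence no point of $R$ dominates $z$, and $y$ is a minimizer of the reduced problem of $U$. This is a contradiction.
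\end{proof}

Next we show that the additional objective in Theorem~\ref{thm_plus} is needed. The second case below concerns linear programming. There the number $m+1$, familiar from~\cite{LW16}, is forced by unbounded values even if only the minimizers are to be preserved.

\begin{theorem}
\label{thm_rigid}
Let $R$ be a reduction on $\R^m$ with $N \leq m$ objectives. If
\begin{enumerate}
\item $R$ is faithful, or
\item $R$ is polyhedral and preserves minimizers,
\end{enumerate}
then $C$ is simplicial.
\end{theorem}
\begin{proof}
Let $R^*$ be the set of all $(v,\lambda)$ for which $\lambda \cdot z - v \cdot y$ is bounded below on $R$. It is a convex cone contained in $C^+ \times \R^N_+$. For $(v, \lambda) \in R^*$ the function $F_\lambda$ is finite.

\textit{Case 1.} The endpoints of a segment form an infimizer of it. By faithfulness and~\eqref{eq_errR}, every finite $F_\lambda$ attains its minimum over each segment at an endpoint. Consequently each fibre $V_\lambda = \{v \mid (v,\lambda) \in R^*\}$ lies on a line through the origin. Otherwise, there would be $v, v' \in V_\lambda$ and $u$ with $v \cdot u > 0 > v' \cdot u$, and $F_\lambda(su)$ would tend to $+\infty$ for both $s \to \infty$ and $s \to -\infty$.

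By Lemma~\ref{lemma_tight}~(3), every $w \in C^+$ lies in some $V_\mu$. Suppose that $V_\lambda$ contains two points $v \neq v'$, and take $w \in C^+$ outside their line. Then $v + w$ and $v' + w$ are linearly independent elements of $V_{\lambda + \mu}$, which is impossible. So $R^*$ is the graph of an additive, positively homogeneous map $\varphi$ from a convex cone $K \subseteq \R^N_+$ onto $C^+$. It extends linearly to the span of $K$. Hence $N = m$, the extension is a bijection, and $K = \varphi^{-1}[C^+]$ is closed and solid.

For a boundary point $w \neq 0$ of $C^+$, the triple $(0, w, \varphi^{-1} w)$ is tight by Lemma~\ref{lemma_tight}~(3). By Lemma~\ref{lemma_tight}~(2), $\varphi^{-1} w$ is not strictly positive. Thus $K$ meets the connected set $\interior \R^m_+$ but has no boundary point in it. So $K = \R^m_+$, and $C$ is simplicial.

\textit{Case 2.} For a nonempty face $G$ of $R$, let $P_G$ be its projection onto the $y$-component. Let $K_G$ be the polyhedral cone of all $(v,\lambda)$ for which every point of $G$ minimizes $\lambda \cdot z - v \cdot y$ over $R$. Then $R^*$ is the union of the cones $K_G$.

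Minimizers of a multi-objective linear program are proper~\cite{I74}. So by Lemma~\ref{lemma_tight}~(1) and~(2), every pair $(y,w) \in \R^m \times \interior C^+$ extends to a tight triple. For each $y$, the $v$-projections of the finitely many cones $K_G$ with $y \in P_G$ therefore cover $\interior C^+$ and, being closed, also $C^+$. In particular $C^+$ is polyhedral.

Let $E = \{v \in C^+ \mid v \cdot u = 0\}$, $u \in C$, be a facet of $C^+$. The sets $P_G$ with empty interior lie in finitely many hyperplanes. Start outside these hyperplanes and move far in the direction $u$. We arrive at a point $y$ such that every $P_G$ containing $y$ has interior points and contains the ray $\{y + su \mid s \geq 0\}$. For one such $G$, the cone $K_G \cap (E \times \R^N)$ has a $v$-projection of dimension $m-1$. Let $L$ be its $\lambda$-projection.

If $(v,0)$ lies in the span of $K_G$, then $v$ is constant on $P_G$, so $v = 0$. Hence $\dim L \geq m-1$. By Lemma~\ref{lemma_tight}~(2), the convex set $L$ contains no strictly positive vector, so it lies in a hyperplane $\{\lambda \mid \lambda_i = 0\}$. It follows that $N = m$ and that $L$ has an interior point $\lambda^0$ relative to this hyperplane. The function $F_{\lambda^0}$ is constant on the above ray. Therefore $v \cdot u \leq 0$ whenever $(v, \lambda^0) \in R^*$.

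Take any $(v,\lambda) \in R^*$ with $\lambda_i = 0$. For small $\tau > 0$ we have $\lambda^0 - \tau\lambda \in L$, so $(v', \lambda^0 - \tau\lambda) \in R^*$ for some $v' \in E$. Then $(v' + \tau v, \lambda^0) \in R^*$, which gives $v \cdot u \leq 0$ and thus $v \in E$. So the set of all such $v$, which depends only on $i$, is an $(m-1)$-dimensional subset of $E$. Different facets thus give different indices $i$. Hence $C^+$ has at most $m$ facets, and $C$ is simplicial.
\end{proof}

The last bound explains the loss of boundedness observed in~\cite{KR22}. For a non-polyhedral cone and values that are unbounded above, no reduction that controls the error can avoid it. This remains true if a lower bound on the values is known in advance.

\begin{theorem}
\label{thm_facets}
Let $U + C \subseteq U$. Let $R$ be a reduction on $U$ with $N$ objectives that preserves boundedness and satisfies $\err \leq \kappa \err_R$ for some $\kappa > 0$. Then $C$ is polyhedral. If $U = \R^m$, then $C$ has at most $N$ facets.
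\end{theorem}
\begin{proof}
Singletons are bounded problems, so $F_\lambda(y)$ is finite for all $y \in U$ and $\lambda \in \Delta$. As an infimum of linear functions of $\lambda$, it is continuous on $\Delta$ by~\cite[Theorem 10.2]{R70}.

Let $w$ be an exposed point of $\mathcal{W}$, and choose $u \in C$ such that $w$ is the only element of $\mathcal{W}$ orthogonal to $u$. Fix $y$ with $y - c \in U$ and put $\eta = 1/(2\kappa)$. On the segment from $y$ to $y + nu - c$, the set $\{y\}$ has error at least $1$, by~\eqref{eq_err} at $w$. By~\eqref{eq_errR} there are $\lambda^n \in \Delta$ and $\theta_n \in [0,1]$ with
$$F_{\lambda^n}(y + \theta_n (nu - c)) \leq F_{\lambda^n}(y) - \eta.$$
By monotonicity and convexity, the left-hand side is at least $F_{\lambda^n}(y) - \theta_n L$, where $L = \max_{\mu \in \Delta} (F_\mu(y + c) - F_\mu(y))$. So $\theta_n$ is bounded away from zero. For fixed $s \geq 0$ and large $n$ we therefore have $y + su - c \leq_C y + \theta_n(nu - c)$. A limit point $\lambda$ of the sequence $\lambda^n$ satisfies
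\begin{align}
\label{eq_flat}
F_\lambda(y + su - c) \leq F_\lambda(y) - \eta \quad \text{for all } s \geq 0.
\end{align}

Call $F_\mu$ \textit{flat for $w$} if it is bounded above on some ray in $U$ with direction $u$. All its subgradients $v \in C^+$ then satisfy $v \cdot u \leq 0$, so they are multiples of $w$. A function $F_\mu$ that is not constant on $U$ is thus flat for at most one exposed point. By~\eqref{eq_flat}, $F_\lambda$ is flat for $w$ and not constant.

If the support of $\mu \in \Delta$ is contained in that of $\lambda$, write $\lambda = \tau\mu + (1-\tau)\mu'$ with $\tau > 0$ and $\mu' \in \Delta$. Then $F_\lambda \geq \tau F_\mu + (1-\tau) F_{\mu'}$, and $F_{\mu'}$ is nondecreasing along $u$. So $F_\mu$ is flat for $w$ too. Different exposed points therefore lead to vectors $\lambda$ with different supports, and $\mathcal{W}$ has finitely many exposed points. By Straszewicz's theorem~\cite[Theorem 18.6]{R70} it is a polytope.

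Now let $U = \R^m$. Take $y = -kc$, where $k\eta > \max_{\mu \in \Delta} F_\mu(0) - \min_i F_{e^{(i)}}(0)$. Convexity and~\eqref{eq_flat} with $s = 0$ give $F_\lambda(y) \leq F_\lambda(0) - k\eta$. Hence
$$\sum_i \lambda_i F_{e^{(i)}}(y) \leq F_\lambda(y) < \min_i F_{e^{(i)}}(0).$$
So for some $i$ in the support of $\lambda$, the function $F_{e^{(i)}}$ is not constant, and it is flat for $w$. Different vertices $w$ of $\mathcal{W}$ give different indices $i$, and these vertices correspond to the facets of $C$.
\end{proof}

This completes the proof of Theorem~\ref{thm_main}.

\section{A Bounded Convex Projection for~\eqref{CVOP}}
\label{sec_CP}
A convex projection asks for the image $Y$ of a convex set $S$ under a coordinate projection. In~\cite{KR22}, a subset of $S$ is a solution if the closed convex hull of its image contains $Y$. For bounded $Y$, a finite subset is a finite $\epsilon$-solution if every point of $Y$ is within distance $\epsilon$, in a fixed $p$-norm, of the convex hull of its image. No minimality is required, so one can only expect minimizers from solutions that consist of extreme points. The slice used in~\eqref{MOCP} gives a projection with this property.

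Let $\Gamma[\X]$ be bounded, let $h(\Gamma(x)) < b$ on $\X$, and put
\begin{align*}
S_b &= \{ (x,r,s) \mid x \in \X,\; \Gamma(x) \leq_C r,\; h(r) = b,\; |s| \leq b - h(\Gamma(x)) \},\\
Y_b &= \{ (r_1, \dots, r_{m-1}, s) \mid (x,r,s) \in S_b \} \subseteq \R^m.
\end{align*}

\begin{proposition}
Computing $Y_b$ is a bounded convex projection with the following properties.
\begin{enumerate}
\item The $x$-components of a solution form an infimizer of~\eqref{CVOP}. Those of a finite $\epsilon$-solution form a finite $2m\epsilon$-infimizer.
\item If $(x,r,s) \in S_b$ projects onto an extreme point of $Y_b$, then $x$ is a minimizer of~\eqref{CVOP}.
\end{enumerate}
\end{proposition}
\begin{proof}
The set $S_b$ is convex. For fixed $x$ and $y = \Gamma(x)$, the vector $r$ ranges over $\{y\} + (b - h(y))C_1$, so $Y_b$ is bounded.
\begin{enumerate}
\item Let $w \in \mathcal{W}$ and $\alpha = \rho_C(w) \in [0, 1/m]$. For fixed $x$, the minimum of $(w - \alpha\one) \cdot r + \alpha s$ is
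$$(w - \alpha\one) \cdot y - \alpha (b - h(y)) = w \cdot y - \alpha b.$$
After eliminating $r_m$, the minimized function is affine on $\R^m$ with the coefficients $w_i - w_m$ and $\alpha$. By~\eqref{eq_coord} their absolute values sum to at most $2m$, so it is $2m$-Lipschitz in every $p$-norm. Both statements follow from~\eqref{eq_err}.
\item If $\Gamma(x) - \Gamma(x') \in C \setminus \{0\}$, then $|s| < b - h(\Gamma(x'))$. So $(x', r, s \pm \tau) \in S_b$ for small $\tau > 0$, and the projected point is not extreme. \qedhere
\end{enumerate}
\end{proof}

If $\X$ is compact and $\Gamma$ is continuous, then $Y_b$ is the convex hull of its extreme points. For every $\epsilon > 0$ there is then a finite $\epsilon$-solution that projects onto extreme points only, and every such solution gives a finite $2m\epsilon$-solution of~\eqref{CVOP}.

\begin{thebibliography}{WURKH23}

\bibitem[Ben78]{B78}
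H.~P. Benson.
Existence of efficient solutions for vector maximization problems.
\textit{J. Optim. Theory Appl.}, 26:569--580, 1978.

\bibitem[Ise74]{I74}
H.~Isermann.
Proper efficiency and the linear vector maximum problem.
\textit{Oper. Res.}, 22:189--191, 1974.

\bibitem[KR22]{KR22}
G.~Kov\'a\v{c}ov\'a and B.~Rudloff.
Convex projection and convex multi-objective optimization.
\textit{J. Global Optim.}, 83:301--327, 2022. arXiv:2103.04076.

\bibitem[LRU14]{LRU14}
A.~L\"ohne, B.~Rudloff, and F.~Ulus.
Primal and dual approximation algorithms for convex vector optimization problems.
\textit{J. Global Optim.}, 60:713--736, 2014.

\bibitem[LW16]{LW16}
A.~L\"ohne and B.~Wei{\ss}ing.
Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming.
\textit{Math. Methods Oper. Res.}, 84:411--426, 2016.

\bibitem[LZS21]{LZS21}
A.~L\"ohne, F.~Zhao, and L.~Shao.
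On the approximation error for approximating convex bodies using multiobjective optimization.
arXiv:2103.06613, 2021.

\bibitem[ML88]{ML88}
J.-E. Mart\'inez-Legaz.
Lexicographical order and duality in multiobjective programming.
\textit{European J. Oper. Res.}, 33:342--348, 1988.

\bibitem[Min62]{M62}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\textit{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Roc70]{R70}
R.~T. Rockafellar.
\textit{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[SNT85]{SNT85}
Y.~Sawaragi, H.~Nakayama, and T.~Tanino.
\textit{Theory of Multiobjective Optimization}.
Academic Press, 1985.

\bibitem[SS00]{SS00}
R.~G. Strongin and Ya.~D. Sergeyev.
\textit{Global Optimization with Non-Convex Constraints}.
Kluwer, 2000.

\bibitem[SZC18]{SZC18}
L.~Shao, F.~Zhao, and Y.~Cong.
Approximation of convex bodies by multiple objective optimization and an application in reachable sets.
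\textit{Optimization}, 67:783--796, 2018.

\bibitem[Ulu18]{U18}
F.~Ulus.
Tractability of convex vector optimization problems in the sense of polyhedral approximations.
\textit{J. Global Optim.}, 72:731--742, 2018.

\bibitem[WL77]{WL77}
R.~E. Wendell and D.~N. Lee.
Efficiency in multiple objective optimization problems.
\textit{Math. Programming}, 12:406--414, 1977.

\bibitem[WS26]{WS26}
C.~Weuste and M.~Stiglmayr.
Representing the non-dominated set of multi-objective optimization problems with polyhedral ordering cones.
arXiv:2610.13141, 2026.

\bibitem[WURKH23]{WURKH23}
A.~Wagner, F.~Ulus, B.~Rudloff, G.~Kov\'a\v{c}ov\'a, and N.~Hey.
Algorithms to solve unbounded convex vector optimization problems.
\textit{SIAM J. Optim.}, 33, 2023. arXiv:2207.03200.

\end{thebibliography}

\end{document}
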